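# How to Use Expert Advice without Estimating the Competence of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several independent experts of unknown competence estimate $n$ binary outcomes, and the actual outcomes are never revealed. Mitina and Vereshchagin proved that, for three or more experts, some polynomial time strategy comes within $O(\sqrt{\log n/n})$ of the best rule that knows the competences. Their proof, like the later ones known to us, recovers the competences approximately and then studies the effect of the approximation error.

We give a simpler proof in which no competence is recovered. Earlier outcomes are grouped in triples, each triple casts one vote, and the majority decides. The expectation of a vote is exactly a positive multiple of the difference of the two likelihoods. This identity and a variance bound prove the theorem, with the rate $O(1/\sqrt n)$ and a smaller constant.

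## 1 Introduction

Suppose that $m$ physicians examine the same $n$ patients and each gives a yes-or-no diagnosis for every patient. No diagnosis can be verified. Physician $i$ is right with an unknown probability $p_i>1/2$, called the physician's *competence*, and all errors are independent. We see the table of answers and must diagnose the last patient. This is the binary one-coin case of the model of Dawid and Skene [4].

If the competences were known, the best rule would be the maximum likelihood estimator [13]. The main theorem of Mitina and Vereshchagin [11] says that for $m\ge3$ not knowing them costs only $O(\sqrt{\log n/n})$ in the probability of a correct answer, whatever the actual outcomes are.

Their starting point is that the answers of experts $i$ and $l$, written as signs, have expected product $(2p_i-1)(2p_l-1)$ regardless of the outcome. The proof then takes four steps.

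1. Solve these equations for the $p_i$ by square roots of ratios, with provisions for degenerate samples and for rounding.
2. Use the Chernoff bound and a union bound to discard atypical samples.
3. Show that on the remaining samples the solutions are close to the true competences.
4. Show that the maximum likelihood estimator tolerates small errors in the competences.

Similar inversion formulas underlie the algorithms of [3, 6, 9, 14]. The later result closest to the theorem is due to Bonald and Combes [2]. They recover the competences from a fixed-point equation and prove that the loss is exponentially small in $n$, provided that no expert is perfect and the mean competence exceeds $1/2+1/m$. Their method also passes through approximate competences.

The proof below needs none of the four steps. The maximum likelihood estimator uses only the *sign* of a difference of two likelihoods, so we may multiply that difference by any positive number, even an unknown one. With the right multiplier it becomes the expectation of an explicit $\{-1,0,1\}$-valued function of three columns of the table (Lemma 2). What remains is a majority vote of independent voters, which is handled by the variance of a sum. The resulting bound is explicit and holds for every $n$ and every admissible group of experts (Theorem 1).

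Several ideas come from earlier work. The formula for the expected product of two answers is the one used in [11]. Treating one independent source as a noisy label for the others is the idea of Blum and Mitchell [1], and Natarajan et al. [12] remove label noise of known rate by unbiased estimators. Estimating a product of expectations by a product over independent samples is classical [7]; Kong [10] uses this device without ground truth in order to reward truthful experts. The passage from an estimation error to a classification error is the usual argument for plug-in rules [5, Chapter 2]. Our contribution is the vote of Lemma 2, which we have not seen elsewhere, and the proof built on it.

Section 2 describes the maximum likelihood estimator and Section 3 proves the theorem. In Section 4 we observe that the same proof allows most of the experts to be correlated.

**Notation.** Outcomes and estimates take the values $\pm1$. For $x\in\{\pm1\}^m$ we write $x'=(x_2,\dots,x_m)$. Given $\mathbf p=(p_1,\dots,p_m)\in(1/2,1]^m$ with $m\ge 3$, we put
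$$a_i=2p_i-1,\qquad c=a_1a_2a_3>0 .$$

## 2 The Maximum Likelihood Estimator

Here there is a single outcome and $\mathbf p$ is known. Let $\theta=(\theta_1,\dots,\theta_m)$ consist of independent signs with $\mathrm P[\theta_i=1]=p_i$, so that $\mathbb E\,\theta_i=a_i$. If the outcome is $v$, the column of the experts' estimates is $v\theta$. The likelihoods of a column $x$ under $v=1$ and $v=-1$ thus differ by
$$D(x)=\mathrm P[\theta=x]-\mathrm P[\theta=-x].$$

**Definition 1** An *estimator* is a function $E:\{\pm1\}^m\to\{\pm1\}$. Its *performance* is
$$Q(\mathbf p,E)=\min_{v=\pm1}\mathrm P[E(v\theta)=v].$$
It is *odd* if $E(-x)=-E(x)$ for all $x$.

The maximum likelihood estimator $\tilde E_{\mathbf p}$ returns the sign of $D(x)$, or $x_1$ when $D(x)=0$. It is odd. The following standard lemma computes the loss of any odd estimator. Its proof, a few lines long, is in the Appendix.

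**Lemma 1** *If $E$ is odd, then $Q(\mathbf p,E)=\mathrm P[E(\theta)=1]$ and*
$$Q(\mathbf p,\tilde E_{\mathbf p})-Q(\mathbf p,E)=\sum_{x:\ D(x)>0,\ E(x)=-1}D(x).$$

**Example 1** For three experts,
$$4D(x)=a_1x_1+a_2x_2+a_3x_3+a_1a_2a_3\,x_1x_2x_3 .$$
Without the outcomes, averaging does not give us the $a_i$, but it does give the products $b_{il}=a_ia_l$. Multiplying by $c$ preserves the sign and leaves a polynomial in these products:
$$4cD(x)=b_{12}b_{13}\,x_1+b_{12}b_{23}\,x_2+b_{13}b_{23}\,x_3+b_{12}b_{13}b_{23}\,x_1x_2x_3 .$$
We shall see that the same multiplier works for every $m$.

## 3 Asymptotically Optimal Strategy

Now $\mathbf p$ is unknown, and so are the outcomes $v_1,\dots,v_n$. We observe the columns $e^j=v_j\theta^j$, where $\theta^1,\dots,\theta^n$ are independent copies of $\theta$. A *strategy* $S$ is a family of functions $S_{mn}:(\{\pm1\}^m)^n\to\{\pm1\}$, and the performance of $S_{mn}$ is
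$$Q(\mathbf p,S_{mn})=\min_{v_1,\dots,v_n}\mathrm P[S_{mn}(e^1,\dots,e^n)=v_n].$$

**Theorem 1** *Some strategy $S$, computable in time polynomial in $m$ and $n$, satisfies*
$$Q(\mathbf p,S_{mn})\ \ge\ Q(\mathbf p,\tilde E_{\mathbf p})-\frac{2^{m+1}}{c\sqrt n}$$
*for all $m\ge3$, $n\ge1$ and $\mathbf p\in(1/2,1]^m$. In particular, the loss is $O(\sqrt{\log n/n})$ with a constant depending on $m$ and $\mathbf p$, which is Theorem 1 of* [11].

**Proof.** For $m\le2$ nothing is claimed and for $n\le3$ the bound is trivial, so in these cases we copy the first expert. Otherwise let $k=\lfloor (n-1)/3\rfloor$, and note that $k\ge n/6$.

*The strategy.* For columns $x$ and $z$ put
$$T_x(z)=\begin{cases}\ \ \,1&\text{if } z'=x',\\ -1&\text{if } z'=-x',\\ \ \ \,0&\text{otherwise.}\end{cases}$$
The *vote* of three columns $u,w,z$ on $x$ is
$$V_x(u,w,z)=\tfrac12\Big(u_2u_3\cdot z_1T_x(z)\ +\ u_1u_2\cdot w_1w_3\cdot x_1|T_x(z)|\Big)\ \in\{-1,0,1\}.$$
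Add up the votes of $k$ disjoint triples of earlier columns:
$$W(x)=\sum_{t=1}^{k}V_x(e^{3t-2},e^{3t-1},e^{3t}).$$
Let $\hat E(x)$ be the sign of $W(x)$, or $x_1$ when $W(x)=0$. The strategy returns $\hat E(e^n)$. It evaluates $W$ at the single point $e^n$, which takes $O(mn)$ operations on signs and one integer counter.

*Its performance.* The vote was chosen for the following property.

**Lemma 2** *If $u,w,z$ are independent copies of $\theta$, then $\mathbb E\,V_x(u,w,z)=cD(x)$ for every $x$.*

**Proof.** Let $r=\mathrm P[\theta'=x']$ and $s=\mathrm P[\theta'=-x']$. Then $\mathbb E\,T_x(z)=r-s$ and $\mathbb E\,|T_x(z)|=r+s$, and $z_1$ is independent of $T_x(z)$. Hence
$$\begin{aligned}\mathbb E\,V_x(u,w,z)&=\tfrac12\Big(a_2a_3\cdot a_1(r-s)+a_1a_2\cdot a_1a_3\cdot x_1(r+s)\Big)\\&=c\Big(\frac{1+a_1x_1}{2}\,r-\frac{1-a_1x_1}{2}\,s\Big)=cD(x),\end{aligned}$$
since $\mathrm P[\theta_1=\pm x_1]=(1\pm a_1x_1)/2$. $\Box$

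A vote does not change when any one of $u,w,z$ is negated. So we may replace each $e^j$ by $\theta^j$ in the definition of $W$, and $\hat E$ is determined by $\theta^1,\dots,\theta^{n-1}$ alone. A vote changes sign when $x$ is negated, so $\hat E$ is odd.

Therefore, on every outcome sequence, the strategy is right exactly when $\hat E(\theta^n)=1$. As $\theta^n$ is independent of $\hat E$, we may apply Lemma 1 to each value of $\hat E$ and average. This gives
$$Q(\mathbf p,\tilde E_{\mathbf p})-Q(\mathbf p,S_{mn})\ \le\sum_{x:\ D(x)>0}D(x)\,\mathrm P[W(x)\le0].\tag{1}$$

Fix $x$ with $D(x)>0$. The sum $W(x)$ has $k$ independent terms in $[-1,1]$, and its mean is $kcD(x)$ by Lemma 2. If $W(x)\le0$, it deviates from its mean by at least $kcD(x)$. Thus
$$kcD(x)\,\mathrm P[W(x)\le0]\ \le\ \mathbb E\,\big|W(x)-\mathbb E\,W(x)\big|\ \le\ \sqrt{\operatorname{Var}W(x)}\ \le\ \sqrt k .$$
So each term of (1) is at most $1/(c\sqrt k)$. Since $D(-x)=-D(x)$, there are at most $2^{m-1}$ terms. The loss is therefore at most $2^{m-1}/(c\sqrt k)\le 2^{m+1}/(c\sqrt n)$. $\Box$

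**Remark 1.** Let $\varepsilon=\min_i(p_i-1/2)$. The proof in [11] gives, for large $n$, a bound with leading term $m2^m\varepsilon^{-5}\sqrt{\ln n/n}$. Since $c\ge8\varepsilon^3$, ours is at most $2^{m-2}\varepsilon^{-3}/\sqrt n$, so the simplification loses nothing in the bound.

Both bounds are exponential in $m$, and for our strategy this reflects a real limitation. A triple abstains unless $z'=\pm x'$. If all $p_i=3/4$, for instance, the strategy just copies the first expert with probability at least $1-2k(3/4)^{m-1}$. For large groups the methods that recover competences, such as [2, 3], remain the practical choice.

**Remark 2.** Mitina and Vereshchagin ask how fast the loss can tend to zero. Hoeffding's inequality [8] states that a sum of $k$ independent random values in $[-1,1]$ falls below its mean by $k\delta>0$ or more with probability at most $e^{-k\delta^2/2}$. Let $d$ be the least positive value of $D$; it exists because $D(1,\dots,1)>0$. The positive values of $D$ add up to at most 1, so (1) also gives
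$$Q(\mathbf p,\tilde E_{\mathbf p})-Q(\mathbf p,S_{mn})\le e^{-kc^2d^2/2}.$$
Thus for a fixed group the loss decays exponentially in $n$, as in [2], and the additional assumptions on $\mathbf p$ made there are not needed.

## 4 Correlated Experts

Another question in [11] is which correlations between the experts can be allowed. Let $\theta$ be a random vector of signs whose coordinates may be dependent, and let $a_i=\mathbb E\,\theta_i$. As before, we observe $e^j=v_j\theta^j$ for independent copies $\theta^j$ of $\theta$. Define $D$, the maximum likelihood estimator and the performances by the same formulas, using the joint distribution of $\theta$.

**Theorem 2** *Suppose that $\theta_1$ is independent of $(\theta_2,\dots,\theta_m)$, that $\theta_2$ is independent of $\theta_3$, and that $a_1,a_2,a_3>0$. Then the strategy of Section 3 satisfies the bound of Theorem 1.*

**Proof.** Independence between experts was used only in Lemma 2. There we needed $\theta_1$ to be independent of $\theta'$, and we needed $\mathbb E\,\theta_2\theta_3=a_2a_3$. The assumption $p_i>1/2$ was used only to get $c>0$. All three facts still hold. $\Box$

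Thus experts $4,\dots,m$ may copy one another, copy the second or the third expert, or be worse than chance. The strategy need not know which of these occurs.

## 5 Conclusion

The theorem of Mitina and Vereshchagin follows from one exact expectation and one variance bound. The strategy uses no division, no square roots and no real arithmetic.

Two questions remain. Is there an equally simple vote for which the loss is at most $\mathrm{poly}(m,1/\varepsilon)/\sqrt n$? And what can be achieved in the setting of Section 4 if three suitable experts are known to exist, but we are not told who they are?

## 6 Appendix. The Proof of Lemma 1

For an odd $E$ the events $E(-\theta)=-1$ and $E(\theta)=1$ coincide, so $Q(\mathbf p,E)=\mathrm P[E(\theta)=1]$.

Split $\{\pm1\}^m$ into pairs $\{x,-x\}$, named so that $D(x)\ge0$. An odd estimator equals 1 on exactly one member of each pair. So the pair contributes $\mathrm P[\theta=x]$ to $Q(\mathbf p,E)$ if $E(x)=1$, and $\mathrm P[\theta=x]-D(x)$ if $E(x)=-1$. To $Q(\mathbf p,\tilde E_{\mathbf p})$ it always contributes $\mathrm P[\theta=x]$. Subtracting and summing over the pairs gives the formula. $\Box$
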